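# Random Forests with Linear Combinations: Minimax Rates and Adaptive Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Jeon (2002) proposed a random forest in which each node tries $F$ random linear combinations of the inputs, with one random split point on each, and keeps the best split. We study this forest when the combinations involve all $d$ inputs and the split points avoid the extreme quantiles. The same responses choose the splits and form the node averages. For every fixed $F$ and every $0<\beta\le2$, we prove that the forest attains the minimax rate $n^{-2\beta/(2\beta+d)}$ at interior points, up to a factor $n^{o(1)}$, uniformly over the Hölder ball of order $\beta$. No additivity, monotonicity or impurity decrease condition is needed. We also determine what the greedy choice gains. For a single index model with a bi-Lipschitz link, the terminal nodes align with the level sets as closely as any selection rule allows, up to logarithmic factors. The error is then that of a Lipschitz problem with $nF$ observations, until the one dimensional rate is reached.

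*Key Words: Adaptive estimation, greedy splitting, minimax rate, oblique trees, randomized trees, single index model.*

## 1 Introduction

A random forest predicts by a weighted average of the responses. Two features are usually credited for its accuracy: the splits adapt to the responses, and averaging over trees smooths the weights. They are hard to analyze together, because adaptive splits destroy the independence and invariance on which known smoothing arguments rest. In this paper we establish both for one algorithm.

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)\in[0,1]^d\times R$, and let $g(\mathbf x)=E(Y|\mathbf X=\mathbf x)$. Write $\mathrm{MSE}[\hat g(\mathbf x_0)]=E[\hat g(\mathbf x_0)-g(\mathbf x_0)]^2$, and $\mathrm{IMSE}(\hat g)$ for its average over the distribution of $\mathbf X$. For $\beta\le1$, the Hölder ball $\mathcal H(\beta,B)$ consists of the functions bounded by $B$ that are $\beta$-Hölder with constant $B$. For $1<\beta\le2$, we require that $g$ and $\nabla g$ be bounded by $B$ and that $\nabla g$ be $(\beta-1)$-Hölder with constant $B$. The minimax rate of the squared error over this class is $n^{-2\beta/(2\beta+d)}$ (Stone, 1980, 1982).

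Smoothing is well understood when the partitions ignore the responses. Arlot and Genuer (2014) showed that such forests can have a smaller order of bias than their trees. Mourtada, Gaïffas and Scornet (2020) obtained the minimax rate up to $\beta=2$ for Mondrian forests. O'Reilly and Tran (2024) did the same for oblique random tessellations, and O'Reilly (2024) quantified the benefit of well chosen split directions.

The results for greedy splitting are more restricted. Scornet, Biau and Vert (2015) and Klusowski and Tian (2024) treated additive models. Chi, Vossler, Fan and Lv (2022) obtained rates under a sufficient impurity decrease condition, which Blum, Hiabu, Mammen and Meyer (2023) adapted to randomized splits. Under that condition and further structural assumptions, Xu, Cai and Tan (2026) proved nearly minimax pointwise rates for smoothness at most one. Vu and Watson (2026) obtained minimax rates over a spectral class under a gain condition on the splits. For optimized oblique trees, Zhan, Liu and Xia (2022) proved consistency, and Cattaneo, Chandak and Klusowski (2024) gave oracle inequalities for sums of ridge functions. Zhang, Ji and Bradic (2024) and Bettinger, Portier and Saumard (2025) reached optimal Lipschitz rates by constraining the split directions or the node shapes. For higher smoothness the former fit polynomials in the nodes.

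**Example 1** *The polynomial $g(\mathbf x)=(x^{(1)}-1/2)(x^{(2)}-1/2)+x^{(3)}$ violates the sufficient impurity decrease condition under the uniform design (Blum et al., 2023, Proposition 13). The results below give the squared error rate $n^{-4/7+o(1)}$ at interior points for this function, as for every twice continuously differentiable function of three variables.*

Lin and Jeon (2002) viewed forests as adaptive nearest neighbor methods. They introduced random point selection, a forerunner of the extremely randomized trees of Geurts, Ernst and Wehenkel (2006). They combined it with the linear combinations of Forest-RC (Breiman, 2001) and called the result Forest-RCP. Two of their observations were left without proof. The first is that the voting weights of a forest are nearly centered at the target point. The second is that, with linear combinations, the weights stretch along the level sets of $g$. We prove quantitative forms of both.

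In Section 2 we show that no rule for choosing among a fixed number of random directions can make the nodes much elongated. In Section 3 we show that the forest cancels the first order bias. To our knowledge, this is the first minimax exponent over a full Hölder ball of order above one for a forest that selects its directions greedily and predicts by node averages. In Section 4 we let $F$ grow and find the order of the alignment with the level sets. Section 5 contains a discussion, and Section 6 the proofs.

## 2 The shape of the nodes

Throughout, $d\ge2$, $|g|\le B$, and $\mathbf X$ has a density $f$ on $[0,1]^d$ with $1/B\le f\le B$. The noise satisfies $E[e^{\lambda(Y-g(\mathbf X))}|\mathbf X]\le e^{B^2\lambda^2/2}$ for all real $\lambda$. Fix $\alpha\in(0,1/2)$ and $c_0>0$. The terminal node size $k$ satisfies $n^{c_0}\le k<n$, and we put
$$h=(k/n)^{1/d}.$$

A Forest-RCP tree starts from $[0,1]^d$. A node with $N\le k$ sample points is terminal, and predicts the mean of its responses. Any other node is split as follows.

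1. Draw $F$ independent coefficient vectors uniformly from $[-1,1]^d$. Scaled to unit length, these are the *candidate directions*.
2. For each candidate direction $\theta$, draw a split point $\xi$ uniformly between the $\lceil\alpha N\rceil$-th smallest and the $\lceil\alpha N\rceil$-th largest value of $\theta\cdot\mathbf x_i$ in the node.
3. Among the $F$ cuts $\theta\cdot\mathbf x=\xi$, use the first that maximizes
$$\hat Z=\{\hat p(1-\hat p)\}^{1/2}\,|\bar y_+-\bar y_-|.$$

Here $\hat p$ is the fraction of the points with $\theta\cdot\mathbf x_i\ge\xi$, and $\bar y_\pm$ are the mean responses on the two sides. Since $N\hat Z^2$ is the decrease in the residual sum of squares, this is the usual criterion. In the notation of Lin and Jeon we have taken $L=d$ and $Q=1$. They leave the distribution of the split point open, and step 2 is our choice. It gives the balance condition common in the theory of forests (see, for example, Wager and Walther, 2015).

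Let $\hat g_M$ be the average of $M$ trees grown independently on the whole training set. We write $E_\Theta$ for expectation over the randomization given the data, and $\hat g_\infty=E_\Theta\hat g_1$. The terminal node containing $\mathbf x$ is $A(\mathbf x)$, and $|A|$ is the volume of $A$.

**Definition 1** *A splitting scheme is admissible if, at each node with $N>k$ points, it draws directions as in step 1 and cuts perpendicular to one of them, leaving at least $\alpha N$ points on each side. The cut may depend in any way on the data and on the draws at the node and its ancestors.*

Forest-RCP is admissible. So is Forest-RC with $L=d$, if its search is restricted to such splits.

Our theorems hold on an event $\Omega_n$, defined in Lemma 2, that depends only on the data and has probability at least $1-n^{-2}$. The positive constants $c,C$ depend only on $d,\alpha,\beta,B,c_0$ and, except in Theorem 3, on $F$. The meaning of "large $n$" depends on the same quantities and on $\epsilon$. In particular, all statements are uniform in $g$ and $f$.

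**Theorem 1** *Fix $F$ and $\epsilon>0$, and consider any admissible scheme. For large $n$, on $\Omega_n$, the following holds with probability at least $1-n^{-2}$ over the randomization. Every node satisfies*
$$\mathrm{diam}(A)\le n^{\epsilon}|A|^{1/d},$$
*and if $g\in\mathcal H(\beta,B)$ with $\beta\le1$, then*
$$\sup_{\mathbf x}|\hat g_1(\mathbf x)-g(\mathbf x)|\le n^\epsilon(h^\beta+k^{-1/2}).$$

Dasgupta and Freund (2008) used random directions to shrink the cells of non-adaptive trees. Theorem 1 gives the best possible exponent for the diameter, even when an adversary selects the cuts.

## 3 Centering of the voting weights

Theorem 1 cannot give an error below $h$. For that, the linear part of $g$ must cancel when the trees are averaged. Let $D_0(\mathbf x)$ be the distance from $\mathbf x$ to the boundary of the cube, and put
$$\chi(D)=\min(h,\,h^2/D).$$

**Theorem 2** *Fix $F$, $\epsilon>0$ and $1<\beta\le2$. Suppose that $g\in\mathcal H(\beta,B)$ and that $f$ is $(\beta-1)$-Hölder with constant $B$. For large $n$, on $\Omega_n$, Forest-RCP satisfies*
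$$|\hat g_\infty(\mathbf x_0)-g(\mathbf x_0)|\le n^\epsilon\{h^\beta+k^{-1/2}+\chi(D_0(\mathbf x_0))\}\qquad\forall\,\mathbf x_0\in[0,1]^d.$$

**Corollary 1** *Let $0<\beta\le2$, with $f$ as in Theorem 2 if $\beta>1$. Use Forest-RCP with fixed $F$, with $k=\lceil n^{2\beta/(2\beta+d)}\rceil$, and with $M\ge n^{2(\beta-1)/(2\beta+d)}$ trees. For fixed $\epsilon,\tau>0$ and all sufficiently large $n$,*
$$\sup_{g\in\mathcal H(\beta,B)}\ \sup_{\mathbf x_0\in[\tau,1-\tau]^d}\mathrm{MSE}[\hat g_M(\mathbf x_0)]\le n^{-2\beta/(2\beta+d)+\epsilon},$$
$$\sup_{g\in\mathcal H(\beta,B)}E\int_{[0,1]^d}|\hat g_M-g|\le n^{-\beta/(2\beta+d)+\epsilon}.$$
*If $\beta\le3/2$, the first bound also holds for $\mathrm{IMSE}(\hat g_M)$ over the whole cube.*

The restriction to $\beta\le 3/2$ in the last statement comes from the boundary term. Mondrian forests have the same restriction.

The proof starts from an idea known for stationary tessellations (O'Reilly and Tran, 2024). The weight that one point gives to another is symmetric in the two points. If it is also translation invariant, it is an even function of their difference, and the linear term cancels.

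A greedy tree is not translation invariant. However, a small translation changes the winning cut only when two candidates nearly tie. To bound the chance of a tie, we rotate a cut while keeping the mass on each side fixed. The derivative of the score is then essentially a moment of inertia of the section. This is the classical computation for the center of buoyancy of a floating body (Dupin, 1822). It fails for directions nearly parallel to the gradient, and where the gradient is small. We handle both cases by restarting the argument after the last node at which such a direction was drawn. This is why no lower bound on the gradient is needed.

## 4 The number of linear combinations

The preceding results show that greedy selection costs nothing in the minimax exponent. We now ask what it gains. Suppose that
$$g(\mathbf x)=g_0(\mathbf a\cdot\mathbf x),\qquad |\mathbf a|=1,\qquad 1/B\le\frac{g_0(t)-g_0(t')}{t-t'}\le B\quad(t\ne t'),\tag{1}$$
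with $\mathbf a$ and $g_0$ unknown. The ideal neighborhoods of Lin and Jeon are then slabs perpendicular to $\mathbf a$. Let $w_\theta(A)$ be the length of the range of $\theta\cdot\mathbf x$ on $A$. We measure alignment by the mean thickness
$$\bar w=E_\Theta\int_{[0,1]^d}w_{\mathbf a}(A(\mathbf x))\,d\mathbf x.$$

**Theorem 3** *Assume (1), and let $F\ge1$ depend on $n$ in any way. For large $n$, on $\Omega_n$, Forest-RCP satisfies*
$$\bar w\le(\log n)^C\left\{\frac kn+\Big(\frac k{nF}\Big)^{1/d}+k^{-1/2}\right\},\tag{2}$$
*while every admissible scheme satisfies*
$$\bar w\ge\frac c{\log n}\left\{\frac kn+\Big(\frac k{nF}\Big)^{1/d}\right\}.\tag{3}$$
*With $k=\lceil\min\{(nF)^{2/(d+2)},n^{2/3}\}\rceil$ and any $M$, Forest-RCP has*
$$E\int_{[0,1]^d}|\hat g_M-g|\le(\log n)^C\{(nF)^{-1/(d+2)}+n^{-1/3}\}.\tag{4}$$

At this node size, (2) and (3) agree up to logarithms. The greedy rule therefore aligns the nodes as well as a rule that knows $\mathbf a$. For $F\ge n^{(d-1)/3}$, the bound (4) gives the rate $n^{-1/3}$ of Lipschitz regression in one variable.

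**Example 2** *Lin and Jeon illustrated Forest-RCP with $d=2$ and $g(\mathbf x)=x^{(1)}+3x^{(2)}$. For $F\le n^{1/3}$ and $k=\lceil(nF)^{1/2}\rceil$, the terminal nodes have area of order $(F/n)^{1/2}$. Up to logarithms, their mean thickness is $(nF)^{-1/4}$, so a typical node is at least $F$ times longer along the level lines than across them.*

**Remark 1** *Under (1), Lemma 1(b) below shows that a single tree has $E_\Theta\int|\hat g_1-g|\ge c\bar w$. For fixed $F$ this is at least $ch/\log n$. At the node size of Corollary 1, the improvement from $h$ to $h^\beta$ is thus due to averaging.*

## 5 Summary and discussions

Each ingredient of Forest-RCP has its own role. Random directions keep the nodes well shaped. Random split points center the voting weights. Greedy selection aligns the nodes with the level sets, to a degree governed by $F$.

The results have limits. The dimension is fixed, each combination uses every input, and extreme split points are excluded. Theorem 2 keeps $F$ fixed, whereas Theorem 3 shows a gain only when $F$ exceeds a power of $\log n$. We do not know whether the two gains combine to give the squared error rate $(nF)^{-4/(d+4)}$ for smooth links, or whether the factor $n^\epsilon$ in Theorem 2 can be removed.

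## 6 Proofs

### 6.1 Preliminaries

Let $\mathbb B$ be the unit ball. For a convex body $A$, let $\mathbf c_A$ and $\Sigma_A$ be the mean and covariance of the uniform distribution on $A$. Put $\sigma_\theta(A)=(\theta^T\Sigma_A\theta)^{1/2}$. Let $\rho_1\ge\dots\ge\rho_d$ be the eigenvalues of $\Sigma_A^{1/2}$, and set $S_j(A)=\rho_1/\rho_j$ and $S(A)=S_d(A)$.

By Theorem 4.1 of Kannan, Lovász and Simonovits (1995),
$$\mathbf c_A+\Sigma_A^{1/2}\mathbb B\subset A\subset\mathbf c_A+(d+1)\Sigma_A^{1/2}\mathbb B.\tag{5}$$
Writing $\asymp$ for equality up to constant factors, we get $w_\theta\asymp\sigma_\theta$, $\mathrm{diam}(A)\asymp\rho_1$, and $|A+s\mathbb B|\asymp\prod_j(\rho_j+s)$ for $s\ge0$. In particular, $\mathrm{diam}(A)\le CS(A)|A|^{1/d}$.

Let $\mu$ be the law of $\mathbf X$, let $\mu_A$ be $\mu$ conditioned on $A$, and let $g_A=\int g\,d\mu_A$. A cut of $A$ into $A_\pm$ is *balanced* if $p=\mu_A(A_+)$ lies in $[\alpha/2,1-\alpha/2]$. Its population score is
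$$Z=\{p(1-p)\}^{1/2}|g_{A_+}-g_{A_-}|.$$

**Lemma 1** *Let $A\subset[0,1]^d$ be a convex body.*

*(a) Each side of a balanced cut contains a translate of $cA$. The section contains a $(d-1)$-dimensional ball of radius $c\rho_d$.*

*(b) Under $\mu_A$, the density of $\theta\cdot\mathbf X$ is at most $C/w_\theta(A)$. At balanced cuts it is at least $c/w_\theta(A)$.*

*(c) If $A'\subset A$ is convex and $|A'|\ge(1-\gamma)|A|$ with $\gamma\le1/2$, then $A$ lies in a translate of $(1+C\gamma^{1/d})A'$.*

Proof: Let $\Pi$ be a section perpendicular to the unit vector $\theta$, with area $|\Pi|$. Joining $\Pi$ to the two points of $A$ that are extreme in direction $\theta$ gives $|A|\ge|\Pi|w_\theta/d$. By Brunn's theorem the section area is unimodal, so $|\Pi|w_\theta$ is at least the volume of the smaller side. This proves (b).

Shrinking $A$ toward an extreme point shows that a cap of depth $\kappa w_\theta$ contains a translate of $\kappa A$. By (b), both sides of a balanced cut have depth at least $cw_\theta$. Next, shrink the ball $\mathbf c_A+\rho_d\mathbb B$ toward the extreme point across the cut, until its center lies on the cut. The shrinking ratio is at least $c$. This proves (a).

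For (c), suppose $A$ extends beyond $A'$ by $\kappa w_\theta(A)$ in direction $\theta$. The cap argument gives $\kappa^d\le\gamma$. By (b) and (5),
$$w_\theta(A)\le Cw_\theta(A')\le C\sup_{\mathbf x\in A'}\theta\cdot(\mathbf x-\mathbf c_{A'}).$$
Comparing support functions proves (c). ∎

The depth of an admissible tree is at most $T=\lceil\log n/\log\{1/(1-\alpha)\}\rceil$. Let $\mathcal P$ be the class of intersections of the cube with at most $T+1$ half-spaces. Let $N(A)$ and $\bar y_A$ be the sample size and mean response in $A$, and put $\eta=k^{-1/2}\log n$. The next lemma is a uniform concentration bound of the kind used by Wager and Walther (2015).

**Lemma 2** *For large $n$ there is an event $\Omega_n$, of probability at least $1-n^{-2}$, on which every $A\in\mathcal P$ with $N(A)\ge\alpha k$ satisfies*
$$N(A)=n\mu(A)\{1+O(\eta)\},\qquad\bar y_A=g_A+O(\eta).$$

Proof: We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). If a class picks out at most $\mathcal N$ subsets of any $2n$ points, then with probability at least $1-n^{-3}$ all its members satisfy
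$$|N-n\mu|\le C\{(n\mu J)^{1/2}+J\},\qquad J=\log(n\mathcal N).$$
For the sets $A\cap\{g>u\}$ with $A\in\mathcal P$ and $u\in R$, we have $J\le C\log^2n$. Taking $u<-B$ gives the first claim. Integrating over $u\in[-B,B]$ shows that the sample mean of $g$ in $A$ is $g_A+O(\eta)$.

Given the inputs, $\mathcal P$ picks out at most $e^{C\log^2n}$ subsets. By a union bound, with probability at least $1-n^{-3}$ the noise sum over each is at most $CN(A)^{1/2}\log n$ in absolute value. ∎

From now on we fix the data in $\Omega_n$. Unless stated otherwise, probabilities refer to the randomization. Lemmas 1 and 2 give the following facts.

(F1) All cuts of an admissible tree are balanced. Every node has volume at least $ch^d$, and every terminal node has volume at most $Ch^d$.

(F2) In Forest-RCP each candidate has $\hat Z=Z+O(\eta)$. The endpoints in step 2 are $\mu_A$-quantiles of levels $\alpha+O(\eta)$ and $1-\alpha+O(\eta)$.

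(F3) Given $\theta$, the split point has density at most $C/w_\theta(A)$, and $p$ has density between $c$ and $C$ on its range. The same holds if the exact $\alpha$ and $1-\alpha$ quantiles of $\mu_A$ are used in step 2.

### 6.2 Proof of Theorem 1

**Lemma 3** *Let $A_0\supset A_1\supset\cdots$ be a random sequence of convex bodies in the cube, with at most $T$ steps. At each step, $F$ candidate directions are drawn independently of the past, and $A_{t+1}$ is one side of a balanced cut of $A_t$ perpendicular to one of them. For all $\epsilon,q>0$ there is $\epsilon'>0$ such that, for sufficiently large $n$,*
$$S(A_0)\le n^{\epsilon'}\quad\text{implies}\quad P\{\max_tS(A_t)>n^\epsilon\}\le n^{-q}.$$

Proof: We prove the statement with $\max_tS_j(A_t)$ in the conclusion, by induction on $j$. It is trivial for $j=1$. Assume it for some $j<d$. By Lemma 1(a) and (5), one step changes each $\sigma_\theta$, and hence each $\rho_i$, by at most a constant factor.

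Let $\Gamma=n^{\epsilon/2}$. Call the time $t$ *flat* if $\rho_j(A_t)\ge\Gamma\rho_{j+1}(A_t)$. At a flat time, let $P_t$ be the orthogonal projection on the first $j$ eigenvectors of $\Sigma_{A_t}$. Suppose $t$ and $t+1$ are flat, and let $\mathbf v$ be a unit vector with $P_t\mathbf v=0$. Then
$$\rho_j(A_{t+1})|P_{t+1}\mathbf v|\le\sigma_{\mathbf v}(A_{t+1})\le C\rho_{j+1}(A_t)\le C\rho_j(A_{t+1})/\Gamma.$$
Since the projections have equal rank,
$$\|P_{t+1}-P_t\|=\|P_{t+1}(I-P_t)\|\le C/\Gamma.\tag{6}$$

Call step $t$ *exceptional* if $t$ is flat and some candidate has $|P_t\theta|\le\Gamma^{-1/2}$. Given the past, this has probability at most $C\Gamma^{-1/2}$. The probability of $m$ or more exceptional steps is at most $(CT\Gamma^{-1/2})^m$. Fix $m=m(\epsilon,q)$ so that this is at most $n^{-q}/2$ for large $n$.

Suppose the times $t_0,\dots,t_1$ are flat and none of the steps $t_0,\dots,t_1-1$ is exceptional. We claim that
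$$S_{j+1}(A_{t_1})\le C\,S_j(A_{t_1})\,S_{j+1}(A_{t_0}),\tag{7}$$
with $C$ independent of $t_1-t_0$.

Let $\theta$ be the direction used at one of these steps $t$, and put $\omega=|P_t\theta|>\Gamma^{-1/2}$. By (6), both $|P_{t_0}\theta|$ and $|P_{t_1}\theta|$ lie within $CT/\Gamma\le\omega/2$ of $\omega$. Hence
$$\sigma_\theta(A_{t_1})\ge\omega\rho_j(A_{t_1})/2,\qquad\sigma_\theta(A_{t_0})\le2\omega\rho_1(A_{t_0})+\rho_{j+1}(A_{t_0})\le3\omega\rho_1(A_{t_0}).$$
By (5), the centroid $\mathbf c$ of $A_{t_1}$ is at distance at least $\sigma_\theta(A_{t_1})$ from this cut. Take $\kappa=c\rho_j(A_{t_1})/\rho_1(A_{t_0})\le1$, with $c$ small. Then $\mathbf c+\kappa(A_{t_0}-\mathbf c)$ lies in $A_{t_0}$ and on the retained side of each of these cuts, so it lies in $A_{t_1}$. Therefore $\rho_{j+1}(A_{t_1})\ge c\kappa\rho_{j+1}(A_{t_0})$, which is (7).

Let $S^*=\max_tS_j(A_t)$. At a time that is not flat, $S_{j+1}\le\Gamma S^*$. At the start of a maximal run of flat times, $S_{j+1}\le\max\{S(A_0),C\Gamma S^*\}$. If there are fewer than $m$ exceptional steps, they divide the run into at most $m$ pieces to which (7) applies. In that case
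$$\max_tS_{j+1}(A_t)\le S(A_0)\,\Gamma\,(CS^*)^{m+1}.$$
Apply the induction hypothesis with $\epsilon/\{8(m+1)\}$ and $q+1$, and take $\epsilon'\le\epsilon/8$. The right side is then at most $n^\epsilon$ with the required probability. ∎

The cube has $S=1$. Apply Lemma 3, with $\epsilon/2$ in place of $\epsilon$, to each of the $2^T\le n^C$ sequences of left and right turns. Take $q$ large enough for a union bound. This gives the diameter bound. The error bound follows from (F1) and
$$|\hat g_1(\mathbf x)-g(\mathbf x)|\le B\,\mathrm{diam}(A(\mathbf x))^\beta+C\eta.\qquad∎$$

### 6.3 Proof of Theorem 2

Put $\Lambda=n^\epsilon$ and $r=\Lambda^2h$. Write $u\lesssim v$ if $u\le C\Lambda^Cv$ for large $n$, with $C$ independent of $\epsilon$. As $\epsilon$ is arbitrary, it suffices to prove the theorem with $\lesssim$.

Let $\epsilon'\le\epsilon$ be given by Lemma 3 with $q=2$. Call a node *regular* if $S(A)\le n^{\epsilon'}$. By a second application of Lemma 3, all nodes on the path to $\mathbf x_0$ are regular, except with probability $n^{-2}$.

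If $A=A(\mathbf x_0)$ has diameter $R$, the smoothness of $f$ and $g$ gives
$$\bar y_A=g(\mathbf x_0)+\nabla g(\mathbf x_0)\cdot(\mathbf c_A-\mathbf x_0)+O(R^\beta+\eta).$$
Thus, with $G=|\nabla g(\mathbf x_0)|$, it remains to show that
$$G\,\big|E_\Theta(\mathbf c_{A(\mathbf x_0)}-\mathbf x_0)\big|\lesssim h^\beta+\eta+\chi(D_0(\mathbf x_0)).\tag{8}$$

We may assume $G>0$. Put $\mathbf a=\nabla g(\mathbf x_0)/G$ and
$$\psi(A)=\Lambda^{d+4}|A|^{(\beta-1)/d}/G.$$
A candidate at $A$ is *marked* if its direction makes an angle of at most $\psi(A)$ with $\mathbf a$ or $-\mathbf a$. A node is marked if one of its candidates is. We use this definition, with the same $\mathbf a$ and $G$, at every node of the tree. Marks do not affect the algorithm. The angle has a bounded density, so $A$ is marked with probability at most $C\psi(A)$.

A *population candidate* is drawn as in steps 1 and 2, but with the exact quantiles of $\mu_A$.

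**Lemma 4** *Let $A\ni\mathbf x_0$ be a convex body in the cube, with diameter $R$ and $S(A)\le\Lambda$. For two independent population candidates and any $\delta\ge1/n$,*
$$P\{\text{both are unmarked and }|Z_1-Z_2|\le\delta GR\}\lesssim\delta.$$

Proof: Write $\theta=\mathbf a\cos\phi+\mathbf v\sin\phi$, where $\phi\in(0,\pi)$ and $\mathbf v$ is a unit vector perpendicular to $\mathbf a$. By (F3), the triple $(\phi,\mathbf v,p)$ has a bounded density with respect to $d\phi\,d\mathbf v\,dp$. Here $d\mathbf v$ is the uniform distribution on such vectors.

Fix $\mathbf v$ and $p$. Let $\xi(\phi)$ be the split point for which $A_+=A\cap\{\theta\cdot\mathbf x\ge\xi\}$ has $\mu_A$-mass $p$. Let $\Pi$ be the section, and put $\mathbf e=d\theta/d\phi$, a unit vector parallel to $\Pi$. Integrals of continuous functions over sections through the interior of $A$ vary continuously. Hence $\xi$ is continuously differentiable, and for continuous $u$,
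$$\frac d{d\phi}\int_{A_+}uf=\int_\Pi u\,(\mathbf e\cdot\mathbf x-\xi')f.\tag{9}$$
Taking $u=1$ gives $\int_\Pi(\mathbf e\cdot\mathbf x-\xi')f=0$.

Let $m(\phi)=\int_{A_+}(g-g_A)\,d\mu_A$. Then $Z=|\tilde Z|$, where $\tilde Z=m/\{p(1-p)\}^{1/2}$. Since $\mathbf a=\theta\cos\phi-\mathbf e\sin\phi$, on $\Pi$ we have
$$g(\mathbf x)=\text{constant}-G\sin\phi\,(\mathbf e\cdot\mathbf x-\xi')+O(R^\beta).$$
Substitute this in (9). By Lemma 1(b), $\int_\Pi f/\mu(A)\le C\Lambda/R$, and so
$$m'(\phi)=-\frac{G\sin\phi}{\mu(A)}\int_\Pi(\mathbf e\cdot\mathbf x-\xi')^2f+O(\Lambda R^\beta).$$

By Lemma 1(a), the last integral is at least $c(R/\Lambda)^{d+1}$. Also $\mu(A)\le CR^d$. The unmarked angles form the interval $(\psi(A),\pi-\psi(A))$, and on it $G\sin\phi\ge c\Lambda^{d+3}R^{\beta-1}$. The first term therefore dominates there, and $-m'\ge c\Lambda^{-(d+1)}GR\sin\phi$. For unmarked $\phi_1,\phi_2$ this gives
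$$|\tilde Z(\phi_1)-\tilde Z(\phi_2)|\ge c\Lambda^{-(d+1)}GR\,|\cos\phi_1-\cos\phi_2|.\tag{10}$$

For each integer $i$, let $\pi_i$ be the probability that a candidate is unmarked and $\tilde Z/(\delta GR)\in[i,i+1)$. By the Cauchy–Schwarz inequality, the probability in the lemma is at most $C\sum_i\pi_i^2$. Apply Jensen's inequality in $(\mathbf v,p)$, and then (10). This yields
$$\sum_i\pi_i^2\le C\,\big|\{(\phi_1,\phi_2)\in(0,\pi)^2:|\cos\phi_1-\cos\phi_2|\le\gamma\}\big|,\qquad\gamma=C\Lambda^{d+1}\delta.$$
Since $|\cos\phi_1-\cos\phi_2|=2\sin\frac{\phi_1+\phi_2}2\sin\frac{|\phi_1-\phi_2|}2$, this area is at most $C\gamma\log(2+1/\gamma)\lesssim\delta$. ∎

For a possible node $A$, grow the tree from $A$. Let $U(\mathbf x)$ be the event that no node on the path from $A$ to $A(\mathbf x)$ is marked. For $\mathbf x\in A$, define
$$K_A(\mathbf x,\mathbf x')=E_\Theta\frac{1\{\mathbf x'\in A(\mathbf x)\}\,1_{U(\mathbf x)}}{|A(\mathbf x)|}.$$
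Two points of one terminal node have the same path, so $K_A$ is symmetric on $A\times A$. For $A\ni\mathbf x_0$, let $D(A)$ be the distance from $\mathbf x_0$ to the boundary of $A$, and put
$$\mathbf b(A)=\int\mathbf z\,K_A(\mathbf x_0,\mathbf x_0+\mathbf z)\,d\mathbf z=E_\Theta\big[(\mathbf c_{A(\mathbf x_0)}-\mathbf x_0)1_{U(\mathbf x_0)}\big].$$

**Lemma 5** *If $A\ni\mathbf x_0$ is regular, then $G|\mathbf b(A)|\lesssim h^\beta+\eta+G\chi(D(A))$.*

Proof: By Lemma 3, the terminal node has diameter at most $r$, except with probability $n^{-2}$. Hence $|\mathbf b(A)|\lesssim h$, and restricting the integral to $|\mathbf z|\le r$ changes it by $O(n^{-2})$. Put
$$\delta=\frac r{D(A)}+\frac{r^{\beta-1}+\eta/h}G.$$
It is enough to show that $|\mathbf b(A)|\lesssim h\delta$. We may assume that $\delta$ is below a small constant. Then $A$ contains $\mathbf x_0+3r\mathbb B$, and both $N(A)$ and $n\mu(A)$ exceed $k$. Note also that $\eta+r^{\beta-1}\le C\delta$.

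We compare two paths. The *reference path* $A_t^*$ starts from $A$ and follows $\mathbf x_0$. It uses population candidates and population scores, and stops when $n\mu(A_t^*)\le k$. By Lemma 3 it has $S(A_t^*)\le\Lambda$ throughout, except with probability $n^{-2}$. Let $K^*(\mathbf z)$ be the analogue of $K_A(\mathbf x_0,\mathbf x_0+\mathbf z)$ for this path.

For $|\mathbf u|\le r$, the *shifted path* $A_t'$ is the actual path from $A$ toward $\mathbf x_0-\mathbf u$, translated by $\mathbf u$. It starts from $A+\mathbf u$ and follows $\mathbf x_0$.

Give the two paths the same candidate directions. Suppose that up to time $t$ they have kept the same half-spaces, with intersection $H$. Then $A_t^*=A\cap H$ and $A_t'=(A+\mathbf u)\cap H$. Since $|\mathbf u|\le\delta D(A)$ and $\mathbf x_0\in H$, convexity gives
$$(1-\delta)(A_t^*-\mathbf x_0)\subset A_t'-\mathbf x_0\subset(1+\delta)(A_t^*-\mathbf x_0).\tag{11}$$
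Let $\nu^*=\mu_{A_t^*}$, and let $\nu'$ be the law of $\mathbf X+\mathbf u$ conditioned on $A_t'$. By (11), the Hölder condition on $f$, and Lemma 2,
$$\|\nu'-\nu^*\|_{TV}\le C\delta,\qquad\frac{|A_t'|}{|A_t^*|}=1+O(\delta),\qquad\frac{N(A_t'-\mathbf u)}{n\mu(A_t^*)}=1+O(\delta).\tag{12}$$

Suppose that both paths split at time $t$, and that $S(A_t^*)\le\Lambda$. Put $R=\mathrm{diam}(A_t^*)\ge ch$. The paths can disagree in four ways.

*Marks.* By (12), the ratio of the two values of $\psi$ is $1+O(\delta)$. So the marks differ with probability at most $C\delta$. If both nodes are marked, both paths contribute zero and we end the comparison. We may therefore assume $\psi(A_t^*)<\pi/2$, which implies $R^{\beta-1}\le G$.

*Split points.* By (F2) and (12), the endpoints used by the shifted path are $\nu^*$-quantiles of levels $\alpha+O(\delta)$ and $1-\alpha+O(\delta)$. By Lemma 1(b), they lie within $C\delta w_\theta(A_t^*)$ of the reference endpoints, which are at least $cw_\theta(A_t^*)$ apart. The split points can thus be coupled to agree, except with probability $C\delta$.

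*Selection.* Consider the function $g(\mathbf x)-g(\mathbf x_0)$ on $A_t^*$ and the function $g(\mathbf x-\mathbf u)-g(\mathbf x_0-\mathbf u)$ on $A_t'$. Both have gradient at most $CG$, so both are bounded by $CGR$. On the intersection of the two sets they differ by at most $Br^{\beta-1}R\le C\delta GR$. Scores are unchanged by adding a constant to the function, and $\eta\le C\delta GR$. Hence, by (12) and (F2), the two scores of a common candidate differ by at most $C\delta GR$. By Lemma 4, the probability that the node is unmarked and the winners differ is $\lesssim\delta$.

*Stopping.* If the cuts agree, then (12) holds at time $t+1$. One path can stop without the other only if $n\mu(A_{t+1}^*)=k\{1+O(\delta)\}$. As $n\mu(A_t^*)>k$, this confines $p$ or $1-p$, for some reference candidate, to an interval of length $C\delta$. By (F3), the probability is at most $C\delta$.

Summing over at most $T$ steps, the coupling fails with probability $\lesssim\delta$. When it succeeds, either both paths contribute zero, or they end in $A\cap H$ and $(A+\mathbf u)\cap H$ for the same $H$. For $|\mathbf z|\le r$, the point $\mathbf x_0+\mathbf z$ lies in both of these sets or in neither. Their volumes have ratio $1+O(\delta)$. Whether or not the coupling succeeds, all terminal volumes are at least $ch^d$. Therefore
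$$|K_A(\mathbf x_0-\mathbf u,\mathbf x_0-\mathbf u+\mathbf z)-K^*(\mathbf z)|\lesssim\delta h^{-d}\qquad(|\mathbf u|,|\mathbf z|\le r).$$
Take $\mathbf u=0$ and $\mathbf u=\mathbf z$, and use the symmetry of $K_A$. This gives
$$|K_A(\mathbf x_0,\mathbf x_0+\mathbf z)-K_A(\mathbf x_0,\mathbf x_0-\mathbf z)|\lesssim\delta h^{-d}.$$
Pairing $\mathbf z$ with $-\mathbf z$ in the integral, we obtain $|\mathbf b(A)|\lesssim r^{d+1}\delta h^{-d}+n^{-2}\lesssim h\delta$. ∎

We now prove (8). Let $A_0,A_1,\dots$ be the path from the cube to $\mathbf x_0$. Let $I_t$ indicate that $A_t$ is split and marked. Decompose according to the last marked node. Given the data, the law of a subtree depends only on its root, so
$$E_\Theta(\mathbf c_{A(\mathbf x_0)}-\mathbf x_0)=\mathbf b(A_0)+\sum_{t<T}E_\Theta[I_t\,\mathbf b(A_{t+1})].$$

Let $\chi_s$ be the sum, over the $F$ candidate cuts at step $s$, of $\chi$ evaluated at the distance from $\mathbf x_0$ to the cut. Then
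$$\chi(D(A_{t+1}))\le\chi(D_0(\mathbf x_0))+\sum_{s\le t}\chi_s.$$
Nodes that are not regular contribute $O(Tn^{-2})$. By Lemma 5, it therefore suffices to show that
$$G\,E_\Theta[I_t\chi_s;\ A_s\text{ regular}]\lesssim h^\beta\qquad(s\le t).\tag{13}$$

Condition on the past and on the directions drawn at step $s$. If $A_s$ is regular, (F3) shows that $\chi_s$ has conditional mean at most
$$Ch^2\log n/\rho_d(A_s)\lesssim h^2|A_s|^{-1/d}.$$
Given the past at time $t$, the indicator $I_t$ depends only on the directions drawn at step $t$. Its conditional mean is at most $C\psi(A_t)\le C\psi(A_s)$. So, both for $s<t$ and for $s=t$, the left side of (13) is
$$\lesssim G\,E_\Theta\big[\psi(A_s)h^2|A_s|^{-1/d}\big]\lesssim h^2E_\Theta|A_s|^{(\beta-2)/d}\lesssim h^\beta.$$
Here the expectations are over paths that reach step $s$. The last inequality uses $\beta\le2$ and $|A_s|\ge ch^d$. ∎

### 6.4 Proof of Corollary 1

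For this $k$ we have $k^{-1/2}\asymp h^\beta\asymp n^{-\beta/(2\beta+d)}$. Every prediction is bounded by $\max_i|y_i|$. By the Cauchy–Schwarz inequality, the complement of $\Omega_n$ contributes at most $Cn^{-1}\log n$ to the MSE. On $\Omega_n$ the predictions are bounded by $C$, so the case $\beta\le1$ follows from Theorem 1.

For $\beta>1$ the function $g$ is Lipschitz, and Theorem 1 gives
$$E_\Theta(\hat g_M-\hat g_\infty)^2\le n^{\epsilon/2}(h^2+k^{-1})/M\le Cn^{\epsilon/2}h^{2\beta}.$$
Combine this with Theorem 2, applied with $\epsilon/4$. The boundary term is at most $h^2/\tau$ on $[\tau,1-\tau]^d$. Over the whole cube, $\int\chi(D_0)\le Ch^2\log n$ and $\int\chi(D_0)^2\le Ch^3$. ∎

### 6.5 Proof of Theorem 3

We first prove (2). Set
$$\ell=\log n,\qquad\zeta=\ell^{-2d},\qquad s=hF^{-1/d}+\eta,\qquad\lambda=\ell^2\zeta^{-(d+2)}s,\qquad\kappa=\frac{\ell\,\zeta^{-(d+2)}}{Fs^{d-1}}.$$
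Write $V_u(A)=|A+u\mathbb B|$, and define
$$\Psi(A)=w_{\mathbf a}(A)+\kappa V_s(A).$$

**Lemma 6** *If a node $A$ with $w=w_{\mathbf a}(A)>\lambda$ is split into $A_\pm$ by Forest-RCP, then*
$$E_\Theta[\Psi(A_+)+\Psi(A_-)]\le(1+C/\ell)\Psi(A).$$

Proof: Under any cut, each of the two terms of $\Psi$ at most doubles. For a cut in direction $\theta$, the sets $A_\pm+s\mathbb B$ lie in $A+s\mathbb B$ and overlap only in a slab of width $2s$. The bound on section areas in the proof of Lemma 1 holds for any convex body, and gives
$$V_s(A_+)+V_s(A_-)\le\{1+Cs/w_\theta(A)\}V_s(A).\tag{14}$$
Also, since $\rho_1\ge cw$, (5) gives
$$V_u(A)\ge c(u/w)^{d-1}V_w(A)\qquad(0<u\le w).\tag{15}$$

*Case 1: $Fw^d/V_w(A)\ge\zeta^{-(d+2)}$.* We show that the chosen cut is close to a level set. Let $H_p=\{\mathbf a\cdot\mathbf x\ge\xi_p\}$ be the half-space of $\mu_A$-mass $p$. Let $p^*$ maximize $Z(H_p)$ over $[\alpha,1-\alpha]$, with maximum $Z^*$. Since $g$ varies by at most $Bw$ on $A$, balanced half-spaces satisfy
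$$|Z(H)-Z(H')|\le Cw\,\mu_A(H\triangle H').\tag{16}$$

Call a candidate *good* if $|p-p^*|\le\zeta$ and its coefficient vector is $(\mathbf a+\mathbf z)/2$, where
$$\mathbf z^T(\Sigma_A+w^2I)\mathbf z\le\zeta^2w^2.$$
These coefficient vectors form an ellipsoid in $[-1,1]^d$ of volume at least $c\zeta^dw^d/V_w(A)$. By (F2), (F3) and $\eta=o(\zeta)$, a candidate is good with probability at least $c\zeta^{d+1}w^d/V_w(A)$. So a good candidate exists, except with probability $e^{-c/\zeta}\le C/\ell$.

For a good candidate, $\mathbf z\cdot\mathbf x$ varies by at most $C\zeta w$ on $A$. By Lemma 1(b), its half-space differs from $H_{p^*}$ by mass at most $C\zeta$. By (16), its score is at least $Z^*-C\zeta w$. As $\eta\le\zeta w$, (F2) gives the same bound, with a larger $C$, for the winner.

Let $H$ be the side of the winning cut with the larger mean of $g$, and let $p=\mu_A(H)$. By (F2) and (16), $Z(H_p)\le Z^*+C\eta w$. Since $H$ and $H_p$ have equal mass,
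$$C\zeta w\ge\{p(1-p)\}^{1/2}\{Z(H_p)-Z(H)\}=\int_{H\triangle H_p}|g-g_0(\xi_p)|\,d\mu_A\ge cw\,\mu_A(H\triangle H_p)^2.$$
The last step uses (1) and the density bound in Lemma 1(b). Thus $\mu_A(H\triangle H_p)\le C\ell^{-d}$.

Apply Lemma 1(c) to $A\cap H\cap H_p\subset A\cap H$, and likewise on the other side. Each child then lies in a translate of $(1+C/\ell)$ times the corresponding piece $A\cap H_p$ or $A\setminus H_p$. The widths of these two pieces in direction $\mathbf a$ add up to $w$. Also (14) applies to them with $\theta=\mathbf a$, and $s/w\le1/\ell$. This proves the lemma in Case 1.

*Case 2: $Fw^d/V_w(A)<\zeta^{-(d+2)}$.* Put $u=\ell s\le w$. A coefficient vector $\mathbf z$ whose direction has $w_\theta(A)\le u$ satisfies $\mathbf z^T(\Sigma_A+u^2I)\mathbf z\le Cu^2$. This ellipsoid has volume at most $Cu^d/V_u(A)$. By (15), such a candidate occurs with probability at most
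$$\frac{CFu^d}{V_u(A)}\le C\,\frac uw\,\frac{Fw^d}{V_w(A)}\le\frac C\ell.$$
If none occurs, (14) shows that $V_s$ grows by a factor of at most $1+C/\ell$. The width term grows by at most $w$. By (15), $\kappa V_s(A)\ge c\ell w$, so this increase is at most $C\Psi(A)/\ell$. ∎

Stop each branch of the tree as soon as $w_{\mathbf a}\le\lambda$, and apply Lemma 6 level by level. The expected sum of $\Psi$ over the final nodes is at most
$$(1+C/\ell)^T\,\Psi([0,1]^d)\le C(1+\kappa).$$
These final nodes include every terminal node of the original tree with $w_{\mathbf a}>\lambda$. Terminal nodes have volume at most $Ch^d$, so
$$\bar w\le\lambda+Ch^d(1+\kappa).$$
Since $h^d/(Fs^{d-1})\le s$, this proves (2).

On $\Omega_n$ we have $|\hat g_1(\mathbf x)-g(\mathbf x)|\le Bw_{\mathbf a}(A(\mathbf x))+C\eta$. Average over the trees, and treat the complement of $\Omega_n$ as in Section 6.4. This gives (4).

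It remains to prove (3). Computing the volume of the ellipsoid $\{\mathbf z:\mathbf z^T\Sigma_A\mathbf z\le1\}$ in polar coordinates shows that a candidate direction has $E\,w_\theta(A)^{-d}\le C/|A|$. So, however the direction $\hat\theta$ is selected from the $F$ candidates,
$$E\,w_{\hat\theta}(A)^{-1}\le(CF/|A|)^{1/d}\le CF^{1/d}/h.$$

The part of $A$ within distance $u$ of its cut has volume at most $Cu|A|/w_{\hat\theta}(A)$. Sum over the nodes at each depth, and include the boundary of the cube. The set of points within distance $u$ of the boundary of their terminal node then has expected volume at most $CTuF^{1/d}/h$. For $u=chF^{-1/d}/\log n$ with $c$ small, this is at most $1/2$. Every other point has $w_{\mathbf a}(A(\mathbf x))\ge2u$, so $\bar w\ge u$.

Finally, every terminal node has $w_{\mathbf a}(A)\ge c|A|\ge ck/n$. The two bounds together give (3). ∎
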